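# Locked states and the convergence of the Metropolis algorithm with fixed-order updates

Claude

*Autonomous unpublished manuscript*

## Abstract

When binary variables are updated in a fixed order, the Metropolis algorithm can fail to converge. Brügge, Fischer and Igel proved that randomizing every move between equally probable states restores ergodicity. We replace this sufficient condition by a necessary and sufficient one, valid for every distribution with full support. We then determine all communicating classes for connected Ising models and Boltzmann machines, with arbitrary weights, biases and update order. Unless the interaction graph is a cycle, the only obstruction consists of *locked* states, which alternate deterministically with their complements. All other states form one aperiodic class. Randomizing ties at a single site always gives ergodicity. For bounded-degree models, under explicit non-degeneracy conditions, we also prove that the relaxation time on the unlocked states is at most a constant times that of random-order Gibbs sampling. The constant is independent of the dimension and the update order, and the bound covers the unmodified algorithm in the presence of ties.

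## 1 Introduction

Markov chain Monte Carlo methods sample from a distribution $p$ by running a chain that leaves $p$ invariant. For binary variables, a common choice is to sweep through the sites in a fixed order and apply the rule of Metropolis et al. (1953) at each one. This chain need not be ergodic. Friedberg and Cameron (1970) already encountered configurations of a small Ising lattice from which it cannot escape.

The cause is *ties*, that is, flips that leave the probability unchanged and are therefore always accepted. Brügge, Fischer and Igel (2021), extending their work on restricted Boltzmann machines (2013), proved that accepting ties with probability $1/2$ makes the chain ergodic. Their theorem does not say what the standard algorithm does when ties exist, as in the zero-field Ising model on the square lattice. It also gives no rate of convergence. We address both questions.

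Section 2 states the results and Section 3 proves them. Section 4 gives examples, and Section 5 concludes.

## 2 Main result

Let $\Omega=\{-1,1\}$ and $V=\{1,\dots,n\}$, and let $p$ have full support on $\Omega^n$. We write $f_Sx$ for the state $x$ with the sites in $S$ flipped. Special cases are $f_ix$, $f_{<i}x$, $f_{\le i}x$ and $\bar x=f_Vx$.

The operator $T_i$ flips site $i$ with probability $a_i(x)$ and otherwise keeps $x$. We assume throughout that

$$0<a_i(x)\le 1,\qquad p(x)a_i(x)=p(f_ix)a_i(f_ix). \tag{1}$$

One *sweep* $\mathbf T$ applies $T_1,\dots,T_n$ in this order. Other orders are covered by relabelling the sites. Three operators are of particular interest, and different sites may use different ones.

- The *standard* operator has $a_i(x)=\min\{1,p(f_ix)/p(x)\}$.
- The *modified* operator is the same, except that $a_i(x)=1/2$ at ties.
- The *Gibbs* operator has $a_i(x)=p(f_ix)/(p(x)+p(f_ix))$.

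Define the *slack*

$$s_i(x)=2-a_i(x)-a_i(f_ix)\ge0 .$$

For the standard operator it vanishes exactly at ties. For the other two it is always positive.

Quantitative results on fixed-order updates have appeared since the work of Brügge et al. For Gibbs sampling, Chlebicka et al. (2025) and Gaitonde and Mossel (2024) compare fixed and random orders. Blanca and Rafid (2026) obtain a dimension-free comparison for bounded degrees. Kwon, Jones and Qin (2026) and Kwon (2026) treat general reversible updates, with losses polynomial in $n$. Their contraction hypothesis reads $\max_{i,x}|1-s_i(x)|<1$ in our setting. A single tie violates it for the standard operator, so none of these results covers that case.

Put

$$\hat s_i(y)=\max\{s_i(f_{<i}y),\,s_i(f_{<i}\bar y)\}.$$

Site $i$ is *blocked* at $y$ if $\hat s_i(y)=0$, and *active* otherwise. This does not depend on $y_i$ and is unchanged by $y\mapsto\bar y$. A state is *locked* if all sites are blocked. Let $U$ be the set of unlocked states. Let $H$ be the undirected graph on $\Omega^n$ that joins $y$ and $f_iy$ whenever $i$ is active at $y$.

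**Theorem 1.** *Let $K$ be the component of $H$ containing $x$, and let $\bar K=\{\bar y:y\in K\}$. As $t\to\infty$,*

$$\mathbf T^{2t}(x,\cdot)\to p(\cdot\mid K),\qquad \mathbf T^{2t+1}(x,\cdot)\to p(\cdot\mid \bar K).$$

*The communicating class of $x$ is $K\cup\bar K$. The chain is ergodic (irreducible and aperiodic) if and only if $H$ is connected.*

If all slacks are positive, $H$ is the whole hypercube. This special case gives Theorem 1 and Corollary 1 of Brügge et al. (2021).

Our main task is to find the components of $H$. For $i\ne j$ let

$$w_{ij}(x)=\frac{x_ix_j}{4}\log\frac{p(x)\,p(f_if_jx)}{p(f_ix)\,p(f_jx)} .$$

We call $p$ *sign-consistent* if each function $w_{ij}$ is everywhere positive, everywhere negative or identically zero. Every Boltzmann machine

$$p(x)\propto\exp\Big(\sum_{i<j}w_{ij}x_ix_j+\sum_i b_ix_i\Big) \tag{2}$$

is sign-consistent, because $w_{ij}(x)$ is then the constant weight $w_{ij}=w_{ji}$.

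The *interaction graph* $G$ has an edge $i\sim j$ when $w_{ij}\not\equiv0$. We write $N(i)$ for the neighbours of $i$ and put $N[i]=N(i)\cup\{i\}$. The operators are *local* if each $a_i$ depends only on the sites in $N[i]$. All three operators above are local. For sign-consistent $p$ and $i\sim j$, set

$$\sigma_{ij}=\operatorname{sgn}(j-i)\operatorname{sgn}(w_{ij})=-\sigma_{ji}.$$

**Theorem 2.** *Let $p$ be sign-consistent, let $G$ be connected with $n\ge2$, and let the operators be local.*

*(a) If some site is never blocked, the chain is ergodic.*

*(b) If $G$ is not a cycle, then $U$ is a single aperiodic class, and $\mathbf T^t(x,\cdot)\to p(\cdot\mid U)$ for every $x\in U$. All other classes are locked pairs $\{y,\bar y\}$.*

*(c) If $G$ is a cycle $v_1,\dots,v_n,v_{n+1}=v_1$ and (a) does not apply, the classes are the level sets of*

$$\Phi(y)=\sum_{k=1}^n\sigma_{v_kv_{k+1}}y_{v_k}y_{v_{k+1}} .$$

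*There are at least two classes. Those with $|\Phi|<n$ are aperiodic, and the others are locked pairs.*

**Corollary 1.** *Consider a Boltzmann machine (2) with connected $G$ and $n\ge2$. The standard algorithm fails to be ergodic if and only if all biases vanish and at least one of the following holds:*

1. *$G$ is a cycle whose weights all have the same absolute value.*
2. *Some $y\in\Omega^n$ satisfies, for every $i$,*
$$\sum_{j<i}w_{ij}y_j=\sum_{j>i}w_{ij}y_j. \tag{3}$$

*Using the modified operator at one arbitrarily chosen site always makes the chain ergodic.*

To state the rate, let $\|g\|^2=\sum_xp(x)g(x)^2$ and $Q_ig=g-\mathbb E_p[g\mid (x_j)_{j\ne i}]$. Let $\gamma$ be the largest number such that

$$\gamma\operatorname{Var}_p(g)\le\sum_i\|Q_ig\|^2\quad\text{for all }g. \tag{4}$$

Thus $\gamma/n$ is the spectral gap of one random-order Gibbs update. Taking $g(x)=x_1$ shows that $\gamma\le1$.

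**Theorem 3.** *In the setting of Theorem 2, suppose the following hold for integers $\Delta,\ell$ and some $\eta\in(0,1/2]$.*

- *(A1) All degrees are at most $\Delta$, and every site is within distance $\ell$ of a site of degree at least three.*
- *(A2) $a_i(x)\ge\eta$ for all $i,x$, and $|w_{ij}(x)|\ge\eta$ for all $x$ and $i\sim j$.*
- *(A3) $\max_i\hat s_i(y)\ge\eta$ for every $y\in U$.*

*Write $p_U=p(\cdot\mid U)$. There is $c=c(\Delta,\ell,\eta)\in(0,1]$ such that $p(\Omega^n\setminus U)\le e^{-cn}$ and, for every distribution $\mu$ on $U$,*

$$\chi^2(\mu\mathbf T^2\,\|\,p_U)\le\frac{\chi^2(\mu\,\|\,p_U)}{1+c\gamma}. \tag{5}$$

*Consequently, for all $x\in U$ and $t\ge0$,*

$$\|\mathbf T^t(x,\cdot)-p\|_{\mathrm{TV}}\le p(x)^{-1/2}(1+c\gamma)^{-t/4}+p(\Omega^n\setminus U). \tag{6}$$

For Boltzmann machines of bounded degree, (A2) and (A3) hold with $\eta$ independent of $n$ and of the order in both of the following cases.

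- The weights and biases come from a fixed finite set, and the standard or modified operator is used. The slacks then take finitely many values.
- The parameters are bounded, the nonzero weights are bounded away from zero, one site uses the Gibbs operator, and the rest use the standard operator. The Gibbs site has slack $1$.

Some condition like (A3) is needed. A chain started at $y$ leaves the orbit $y,\bar y,y,\dots$ within $t$ sweeps with probability at most $tn\max_i\hat s_i(y)$.

## 3 Proof of main result

We first reduce the chain to the graph $H$. We then isolate three properties of blocked sites and use them to study pairs of states that differ at one site but lie in different components of $H$. Such a pair can be moved to any site, and at a site of degree at least three this forces one of the two states to be locked. Finally, we apply the same result inside balls of bounded radius to obtain the rate.

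### Reduction to a graph problem

The two-sweep paths in the following proof are those of Lemma 1 in Brügge et al. (2021).

*Proof of Theorem 1.* Let $X$ be the current state during the single-site updates. Obtain $Y$ from $X$ by flipping each site once for every time it has been visited. An accepted flip leaves $Y$ unchanged, and a rejection at $i$ replaces $Y$ by $f_iY$.

Just before site $i$ is updated, $X=f_{<i}Y$ in odd sweeps and $X=f_{<i}\bar Y$ in even sweeps. A rejection requires $s_i(X)>0$, so $Y$ moves only along edges of $H$. After an even number of sweeps $X=Y$, and after an odd number $X=\bar Y$. Hence $K$ is closed under $\mathbf T^2$, and $\mathbf T$ maps $K$ into the component $\bar K$.

Conversely, let $\{y,f_iy\}$ be an edge of $H$. For one of its endpoints, and in one of the first two sweeps, it is possible to reject the update of $i$ while accepting the other $2n-1$ updates. Thus $\mathbf T^2(y,f_iy)>0$ or $\mathbf T^2(f_iy,y)>0$. A finite chain with a strictly positive stationary distribution has no transient states, so reachability is symmetric. Therefore $K$ is a communicating class of $\mathbf T^2$.

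Accepting all flips gives $\mathbf T(y,\bar y)>0$ and $\mathbf T^2(y,y)>0$. So the class of $x$ under $\mathbf T$ is $K\cup\bar K$, and $\mathbf T^2$ is aperiodic on both $K$ and $\bar K$. The two limits follow. They equal $p$ exactly when $K=\Omega^n$. ∎

### Basic lemma

From now on we work in the setting of Theorem 2.

**Lemma 1.** *Blocked sites have the following properties.*

- *(B1) Whether $i$ is blocked depends only on the values at $N(i)$.*
- *(B2) If $i$ is blocked at $y$ and $j\sim i$, then $i$ is active at $f_jy$.*
- *(B3) If $i$ is blocked at $y$ and at $f_jf_ky$, for distinct $j,k\in N(i)$, then $\sigma_{ij}\sigma_{ik}y_jy_k=-1$.*

*Under (A2), these properties also hold if "blocked" is redefined as $\hat s_i(y)<\eta$.*

*Proof.* Property (B1) follows from locality. Let $\phi_i(x)=x_i\log(p(x)/p(f_ix))$ and $\psi_i(y)=\phi_i(f_{<i}y)$. For $j\sim i$,

$$\psi_i(y)-\psi_i(f_jy)=4\,|w_{ij}(f_{<i}y)|\,\sigma_{ij}y_j. \tag{7}$$

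If $i$ is blocked at $y$, then $\psi_i(y)=0$ by (1). By (7), flipping one neighbour changes $\psi_i$, which gives (B2). If $\sigma_{ij}y_j=\sigma_{ik}y_k$, the flips of $j$ and $k$ move $\psi_i$ in the same direction, which gives (B3).

If $s_i(x)<\eta$, then $a_i(x)$ and $a_i(f_ix)$ both exceed $1-\eta$. Hence $|\phi_i(x)|<-\log(1-\eta)\le2\eta$. Under (A2) each change in (7) has size at least $4\eta$, so the same argument applies. ∎

### Unlocked states cannot be separated

Lemmas 2–4 use only (B1)–(B3), the antisymmetry of $\sigma$ and the connectivity of $G$. Write $y\approx z$ if $y$ and $z$ lie in the same component of $H$. Call $(y,i)$ a *cut* if $y\not\approx f_iy$. In that case $i$ is blocked at $y$.

**Lemma 2.** *Let $(y,i)$ be a cut and $j\sim i$. Then $j$ is blocked at exactly one of $y$ and $f_iy$. If it is blocked at $y$, then $f_jy\approx f_iy$, so $(y,j)$ is a cut. Consequently, two components joined by a cut are joined by a cut at every site.*

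*Proof.* By (B2), $i$ is active at $f_jy$, so $f_jy\approx f_if_jy$. If $j$ were active at both $y$ and $f_iy$, we would get

$$y\approx f_jy\approx f_if_jy\approx f_iy,$$

a contradiction. By (B2), $j$ is not blocked at both. If it is blocked at $y$, it is active at $f_iy$, and $f_jy\approx f_if_jy\approx f_iy$. The other case is symmetric. Repeating this along paths in $G$ proves the last claim. ∎

Call a cut $(y,i)$ *mixed* if $i$ has both a blocked and an active neighbour at $y$.

**Lemma 3.** *If $(y,i)$ is a mixed cut, then $i$ has degree two.*

*Proof.* We first show that for every mixed cut $(y,i)$, every blocked neighbour $j$ and every active neighbour $k$,

$$(f_jf_ky,i)\text{ is a cut},\qquad \sigma_{ij}\sigma_{ik}y_jy_k=-1,\qquad j\not\sim k. \tag{8}$$

Put $y'=f_iy$. By Lemma 2, $j$ is active and $k$ is blocked at $y'$. Moreover $f_jy\approx y'$ and $f_ky'\approx y$.

- If $j\not\sim k$, then (B1) gives $f_jf_ky\approx f_jy\approx y'$ and $f_jf_ky'\approx f_ky'\approx y$.
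- If $j\sim k$, then (B2) gives $f_jf_ky\approx f_ky\approx y$ and $f_jf_ky'\approx f_jy'\approx y'$.

In both cases $(f_jf_ky,i)$ is a cut, and (B3) gives the sign relation in (8).

Suppose $j\sim k$. Lemma 2 for the cut $(y,j)$ shows that $k$ is blocked at $f_jy=f_if_jy'$. Lemma 2 for the cut $(y',k)$ shows that $j$ is blocked at $f_ky'=f_if_ky$. Applying (B3) at $k$ and at $j$ gives

$$\sigma_{ki}\sigma_{kj}y_iy_j=1,\qquad \sigma_{ji}\sigma_{jk}y_iy_k=-1.$$

Multiply these two equations by the sign relation in (8). By antisymmetry the left side is $(-1)^3$, while the right side is $1$. This contradiction proves (8).

Now suppose $i$ has a third neighbour $l$. After exchanging $(y,j)$ with $(y',k)$ if necessary, $l$ is blocked at $y$. By (8), $l\not\sim k$ and $\sigma_{il}\sigma_{ik}y_ly_k=-1$. Let $z=f_jf_ky$. Then $(z,i)$ is a cut. Since $j\not\sim k$, site $j$ is blocked and site $k$ is active at $z$.

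If $l\sim j$, then $l$ is active at $z$. The adjacent pair $j,l$ then violates (8) at $z$. If $l\not\sim j$, then $l$ is blocked at $z$, and (8) gives $\sigma_{il}\sigma_{ik}z_lz_k=-1$. This is impossible because $z_lz_k=-y_ly_k$. ∎

**Lemma 4.** *If $G$ has a site $v$ of degree at least three, all unlocked states lie in one component of $H$.*

*Proof.* Let $y$ be locked. All states $f_iy$ are unlocked by (B2). They lie in one component by Lemma 2 and the connectivity of $G$. A hypercube path between unlocked states therefore cannot change component by passing through a locked state. So if the lemma fails, there is a cut between two components of unlocked states.

By Lemma 2 there is such a cut at $v$, and by Lemma 3 no cut at $v$ is mixed. Exchanging the endpoints if necessary, we obtain a cut $(y,v)$ with $y$ unlocked and all of $N[v]$ blocked at $y$. Among these cuts, choose one that minimizes the distance $d\ge2$ from $v$ to a nearest active site $u$.

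Site $u$ is active at both $y$ and $f_vy$, so $(f_uy,v)$ is a cut. If $d\ge3$, then $N[v]$ is still blocked at $f_uy$, while a neighbour of $u$ at distance $d-1$ from $v$ has become active. This contradicts minimality, so $d=2$.

A common neighbour of $u$ and $v$ is active at $f_uy$. Since $(f_uy,v)$ is not mixed, every $j\in N(v)$ is active at $f_uy$, and hence adjacent to $u$ by (B1). By Lemma 2, $(y,j)$ is a cut. It is mixed, because $v$ is blocked and $u$ is active at $y$. Lemma 3 now gives

$$N(j)=\{u,v\}\quad\text{for every }j\in N(v).$$

The sites in $N(v)$ can therefore be flipped freely, starting from either $f_uy$ or $f_vy$. For every $S\subseteq N(v)$ we get

$$f_uf_Sy\approx y\not\approx f_vy\approx f_vf_Sy.$$

So $u$ and $v$ are never both active at $f_Sy$.

Take distinct $j,k\in N(v)$. At $f_jy$, site $v$ is active, so $u$ is blocked. At $f_jf_ky$, site $u$ is then active, so $v$ is blocked. By (B3), $\sigma_{vj}y_j$ and $\sigma_{vk}y_k$ have opposite signs. This cannot hold for all pairs among three neighbours. ∎

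*Proof of Theorem 2.* By Theorem 1 it suffices to find the components of $H$.

(a) If $H$ is disconnected, there is a cut. By Lemma 2 there is one at every site, so every site is blocked at some state.

(b) If some degree is at least three, apply Lemma 4 and note that $U=\bar U$. Otherwise $G$ is a path. Let $i$ be an end of the path, with neighbour $j$. If $i$ were blocked at $y$, it would be blocked at $\bar y$, and hence at $f_jy$ by (B1). This contradicts (B2), so (a) applies and $U=\Omega^n$.

(c) Put $e_k=\sigma_{v_kv_{k+1}}y_{v_k}y_{v_{k+1}}$, with cyclic indices. If $v_k$ is blocked at $y$, it is also blocked at $\bar y$, and (B1) and (B3) give $e_{k-1}=e_k$. Exactly two configurations of the two neighbours satisfy this equation, and they are complements. Since $v_k$ is blocked somewhere, it is blocked exactly when $e_{k-1}=e_k$.

An edge of $H$ thus exchanges two adjacent unequal entries of $e$. Such exchanges connect all sequences with the same sum, and $e$ determines $y$ up to complement. The level sets of $\Phi$ are therefore the sets $K\cup\bar K$. Flipping a blocked site changes $\Phi$ by $\pm4$, so there are at least two of them.

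If $|\Phi(y)|=n$, then $y$ is locked. Otherwise, orient edge $k$ forwards when $e_k=1$ and backwards when $e_k=-1$. This orientation is acyclic, and a flip reverses the edges at the flipped site. Flip all sites in a topological order. Each is a source, and hence active, when its turn comes. (These are the familiar source-to-sink moves; see Propp, 2002.) Thus $y\approx\bar y$, so $K=\bar K$ and the class is aperiodic. ∎

*Proof of Corollary 1.* For the standard operator, $s_i(x)=0$ exactly when $b_i+\sum_jw_{ij}x_j=0$. Evaluating this at $f_{<i}y$ and $f_{<i}\bar y$ shows that $i$ is blocked at $y$ exactly when $b_i=0$ and (3) holds at $i$. On a cycle, equation (3) at a given site is solvable exactly when its two weights have equal absolute value. A site with the modified operator is never blocked. Now apply Theorem 2. ∎

### From sweeps to constrained Gibbs updates

Assume (A1)–(A3). For the rest of Section 3, *blocked* means $\hat s_i(y)<\eta$ and *active* means $\hat s_i(y)\ge\eta$. By (A3) this leaves $U$ unchanged, and by Lemma 1 properties (B1)–(B3) still hold. The letter $C$ denotes constants that depend only on $\Delta,\ell,\eta$.

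Put $\nabla_ig=g\circ f_i-g$. By (1) and (A2),

$$\eta\le\frac{p(f_ix)}{p(x)}\le\frac1\eta,\qquad Q_ig=-\frac{a_i}{2-s_i}\nabla_ig,\qquad \frac\eta2|\nabla_ig|\le|Q_ig|\le|\nabla_ig|. \tag{9}$$

Each $Q_i$ is an orthogonal projection and commutes with multiplication by functions not depending on $x_i$. Non-adjacent sites $i,j$ are conditionally independent given the rest, so $Q_i$ and $Q_j$ commute.

Let $A_i$ be the set of states at which $i$ is active. Then $R_i=1_{A_i}Q_i$ is an orthogonal projection. Define

$$\mathcal E_\Lambda(g)=\sum_{i\in\Lambda}\|R_ig\|^2,\qquad \mathcal E=\mathcal E_V.$$

This is the Dirichlet form of a kinetically constrained Gibbs sampler.

The next proof adapts the peeling argument used for projections by Anshu, Arad and Vidick (2016) and by Blanca and Rafid (2026). They compare an update with the identity. To allow ties, we compare it with the deterministic flip.

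**Lemma 5.** *Let $j_1,\dots,j_{2n}$ be the sites visited in two sweeps. For any function $g_0$, put $g_t=T_{j_t}g_{t-1}$. Then*

$$\mathcal E(g_{2n})\le C\big(\|g_0\|^2-\|g_{2n}\|^2\big).$$

*Proof.* On functions, $T_jg=g+a_j\nabla_jg=g-(2-s_j)Q_jg$. Hence

$$\|g\|^2-\|T_jg\|^2=\big\|\sqrt{s_j(2-s_j)}\,Q_jg\big\|^2.$$

Also $T_jg-g\circ f_j=-(1-a_j)\nabla_jg$, and $1-a_j\le\min\{1,s_j\}\le\sqrt{s_j}$. Put $D_t=\|g_{t-1}\|^2-\|g_t\|^2$. Using $2-s_j\ge2\eta$ and (9), we obtain for $j=j_t$

$$\|g_t-g_{t-1}\circ f_j\|\le\|\sqrt{s_j}\,\nabla_jg_{t-1}\|\le C\sqrt{D_t}. \tag{10}$$

Fix $i$ and $\tau\in\{i,n+i\}$. Define indicators $\theta_\tau=1\{s_i\ge\eta\}$ and $\theta_t=\theta_{t-1}\circ f_{j_t}$ for $t>\tau$. They depend only on the sites in $N(i)$. Let $\alpha_t=\|\theta_tQ_ig_t\|$.

For $j\notin N(i)$, including $j=i$, the contraction $T_j$ commutes with every $\theta_tQ_i$. Together with (10), this gives

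$$\alpha_\tau\le\|\theta_\tau Q_ig_{\tau-1}\|\le C\sqrt{D_\tau}.$$

It also gives $\alpha_t\le\alpha_{t-1}$ whenever $t>\tau$ and $j_t\notin N(i)$. If instead $j=j_t\in N(i)$, then (9) and (10) give

$$\alpha_t\le\|(\theta_{t-1}\nabla_ig_{t-1})\circ f_j\|+C\sqrt{D_t}\le C\alpha_{t-1}+C\sqrt{D_t}.$$

This last case occurs at most $2\Delta$ times, so $\alpha_{2n}^2\le C\sum_{t:\,j_t\in N[i]}D_t$.

For the two choices of $\tau$, the function $\theta_{2n}(y)$ indicates $s_i(f_{<i}y)\ge\eta$ and $s_i(f_{<i}\bar y)\ge\eta$, respectively. The union of these events is $A_i$. Hence $\|R_ig_{2n}\|^2\le C\sum_{t:\,j_t\in N[i]}D_t$. Summing over $i$ counts each $D_t$ at most $\Delta+1$ times. ∎

### Removing the constraint

We now compare $\mathcal E$ with the right side of (4). Let $B(k,r)$ be the ball of radius $r$ around $k$ in $G$. Let $\mathcal P_\Lambda$ be the set of ordered pairs of states that agree outside $\Lambda$ and each have an active site in $\Lambda$.

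**Lemma 6.** *Let $r\ge\ell+1$ and $\Lambda=B(k,r)$. There is $C_r=C_r(\Delta,\eta)$ such that, for all $g$,*

$$\sum_{(x,z)\in\mathcal P_\Lambda}p(x)\big(g(x)-g(z)\big)^2\le C_r\,\mathcal E_\Lambda(g).$$

*Proof.* Fix the values outside $\Lambda$. Properties (B1)–(B3) then hold on the subgraph induced by $\Lambda$. This subgraph is connected and, by (A1), has a site of degree at least three. By Lemma 4, each pair is joined by fewer than $2^{|\Lambda|}$ flips of active sites in $\Lambda$.

Apply the Cauchy–Schwarz inequality along these paths. There are at most $4^{|\Lambda|}$ pairs, and the probabilities of the states involved differ by a factor of at most $\eta^{-|\Lambda|}$. Now use (9) and $|\Lambda|\le\Delta^{r+1}$, and sum over the outside values. ∎

It remains to control states that have no active site near a given site. Moving activity along a path is a standard idea for kinetically constrained models (Cancrini et al., 2008). We move it only a bounded distance, and gain from the many ways of doing so.

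**Lemma 7.** *There is $r=r(\Delta,\ell,\eta)\ge\ell+1$ with the following property. For a site $i$, let $F$ be the set of states in $U$ with no active site in $B(i,r)$. Then, for all $h$,*

$$\|1_Fh\|^2\le\frac\eta4\|h\|^2+C\,\mathcal E_{V\setminus N[i]}(h).$$

*Proof.* Choose $m$ such that $3m\ge\ell+1$ and

$$6m\Delta^5\le\frac\eta4\cdot\eta(1+\eta)^{m-1}.$$

Put $r=3m+1$. For every site, fix a shortest path from it to $i$.

For $x\in F$, choose an active site $v=v(x)$ nearest to $i$. Let $v=v_0,v_1,\dots,v_d=i$ be its path, so that $d\ge3m+2$. Consider all states

$$z=f_Sx,\qquad \{v_3\}\subseteq S\subseteq\{v_3,v_6,\dots,v_{3m}\}.$$

By (9), their total probability is at least $\eta(1+\eta)^{m-1}p(x)$.

The sets $N(v_{3k})$, $1\le k\le m$, are disjoint. They lie within distance $d-2$ of $i$, so they are blocked at $x$. By (B1) and (B2), a site at distance less than $d$ from $i$ is active at $z$ exactly when it has a neighbour in $S$. Site $v$ remains active at $z$.

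A given $z$ arises from at most $3m\Delta^5$ pairs $(x,S)$, for the following reasons.

- The distance from $i$ to the nearest active site at $z$ lies between $d-3m-1$ and $d-4$. This leaves at most $3m$ values of $d$.
- The active sites at distance $d-2$ from $i$ include $v_2$ and are all adjacent to $v_3$. So $v$ is within distance four of any one of them. Given $d$, this leaves at most $\Delta^5$ choices of $v$.
- Given $v$, the path is known, and $v_{3k}\in S$ exactly when $v_{3k-1}$ is active at $z$. This determines $S$ and $x$.

It follows that

$$\eta(1+\eta)^{m-1}\|1_Fh\|^2\le\sum_{x,S}p(z)h(x)^2\le6m\Delta^5\|h\|^2+2\sum_{x,S}p(z)\big(h(z)-h(x)\big)^2.$$

The pairs $(z,x)$ with $v(x)=v$ are distinct elements of $\mathcal P_{B(v,3m)}$. These balls avoid $N[i]$, and each site lies in at most $C$ of them. Lemma 6 therefore bounds the last sum by $C\,\mathcal E_{V\setminus N[i]}(h)$. The choice of $m$ completes the proof. ∎

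Let $\mathcal H$ be the space of functions that vanish outside $U$ and have mean zero under $p$.

**Lemma 8.** *For all $g\in\mathcal H$ we have $\gamma\|g\|^2\le C\,\mathcal E(g)$.*

*Proof.* The self-adjoint operator $\sum_jR_j$ has quadratic form $\mathcal E$ and maps $\mathcal H$ into itself. Let $\lambda$ be its smallest eigenvalue on $\mathcal H$, with eigenfunction $g$ of norm one. We must show that $\gamma\le C\lambda$.

**Step 1: flips between unlocked states.** Fix $i$. Let $U_i=\{x\in U:f_ix\in U\}$, let $P=1_{U_i}Q_i$, and put $h=Pg$. The operator $P$ is an orthogonal projection. Take $r$ and $F$ from Lemma 7, and write $E_i=\mathcal E_{B(i,r)}(g)$.

For $j\notin N[i]$ we have $A_j\subseteq U_i$. So $R_j$ commutes with $1_{U_i}$ as well as with $Q_i$, and hence with $P$. The eigenvalue equation gives

$$\mathcal E_{V\setminus N[i]}(h)=\sum_{j\notin N[i]}\langle h,R_jg\rangle=\lambda\|h\|^2-\sum_{j\in N[i]}\langle h,R_jg\rangle\le\lambda\|h\|^2+C\|h\|\sqrt{E_i}. \tag{11}$$

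Every $x\in U_i$ satisfies $x\in F$, or $f_ix\in F$, or $(x,f_ix)\in\mathcal P_{B(i,r)}$. Since $p(x)h(x)=-p(f_ix)h(f_ix)$, we have $p(x)h(x)^2\le\eta^{-1}p(f_ix)h(f_ix)^2$. With (9) and Lemma 6, this gives

$$\|h\|^2\le\frac2\eta\|1_Fh\|^2+CE_i.$$

Insert Lemma 7 and (11). For some $C_0=C_0(\Delta,\ell,\eta)$ we obtain

$$\|h\|^2\le C_0\big(\lambda\|h\|^2+\|h\|\sqrt{E_i}+E_i\big).$$

If $\lambda\ge1/(2C_0)$, we are done because $\gamma\le1$. Otherwise $\|h\|^2\le CE_i$ for every $i$. Put $q(x)=\sum_i1_{U_i}(x)(\nabla_ig(x))^2$. Summing over $i$ and using (9) yields

$$\sum_xp(x)q(x)\le C\sum_iE_i\le C\lambda. \tag{12}$$

**Step 2: extension to locked states.** Let $\tilde g=g$ on $U$. For locked $y$, all states $f_iy$ lie in $U$. Write $\beta_i=g(f_iy)$ and set $\tilde g(y)=\frac1n\sum_i\beta_i$.

Call an ordered pair $i\ne j$ *regular* if $f_if_jy\in U$. Passing through the state $f_if_jy$ shows that

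$$\sum_{(i,j)\text{ regular}}(\beta_i-\beta_j)^2\le4\sum_iq(f_iy).$$

Adjacent pairs are regular by (B2). If $i\ne j$ is not regular, choose any $k\sim i$. Site $k$ is active at $f_iy$ and blocked at $f_jf_iy$, so $k\sim j$ by (B1). We then use

$$(\beta_i-\beta_j)^2\le2(\beta_i-\beta_k)^2+2(\beta_k-\beta_j)^2.$$

Each ordered adjacent pair is used at most $2\Delta$ times in this way. Therefore

$$\sum_i\big(\nabla_i\tilde g(y)\big)^2=\frac1{2n}\sum_{i,j}(\beta_i-\beta_j)^2\le\frac Cn\sum_iq(f_iy).$$

Multiply by $p(y)$ and sum over locked $y$. Each state occurs as $f_iy$ at most $n$ times, which cancels the factor $1/n$. By (9) and (12), $\sum_i\|Q_i\tilde g\|^2\le C\lambda$. On the other hand,

$$\operatorname{Var}_p(\tilde g)\ge\min_{a\in\mathbb R}\sum_{x\in U}p(x)(g(x)-a)^2=1.$$

Now (4) gives $\gamma\le C\lambda$. ∎

*Proof of Theorem 3.* Let $g_0=(\mu-p_U)/p$. By (1), densities with respect to $p$ evolve under the operators $T_j$. Since $p_U$ is stationary for $\mathbf T$, we have $g_{2n}=(\mu\mathbf T^2-p_U)/p\in\mathcal H$. Lemmas 8 and 5 give

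$$\gamma\|g_{2n}\|^2\le C\big(\|g_0\|^2-\|g_{2n}\|^2\big).$$

The two divergences in (5) are $p(U)\|g_{2n}\|^2$ and $p(U)\|g_0\|^2$, so (5) follows.

A further sweep cannot increase the divergence, and $\chi^2(\delta_x\|p_U)\le1/p(x)$. Hence

$$\|\mathbf T^t(x,\cdot)-p_U\|_{\mathrm{TV}}\le\tfrac12\,p(x)^{-1/2}(1+c\gamma)^{-\lfloor t/2\rfloor/2}.$$

Together with $c\gamma\le1$ and $\|p_U-p\|_{\mathrm{TV}}=p(\Omega^n\setminus U)$, this proves (6).

Finally, choose a maximal set $I$ of sites at pairwise distance at least three. Then $|I|\ge n/(1+\Delta^2)$. If $y$ is locked and $\emptyset\ne S\subseteq I$, every neighbour of a site in $S$ is active at $f_Sy$. The subcubes $\{f_Sy:S\subseteq I\}$ are therefore disjoint for distinct locked $y$. By (9), each has probability at least $(1+\eta)^{|I|}p(y)$. Thus

$$p(\Omega^n\setminus U)\le(1+\eta)^{-n/(1+\Delta^2)},$$

which is at most $e^{-cn}$ after decreasing $c$. ∎

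## 4 Examples

All examples use the standard operator.

**Ising model with free boundary.** Consider the zero-field model on an $L\times L$ grid with $L\ge3$ and uniform coupling $J\ne0$. Equation (3) cannot hold at a site of degree three. The chain is therefore ergodic for every order, although every interior site has ties. Brügge et al. (2021) observed this numerically for $L=3$ and two orders. Theorem 3 applies with $U=\Omega^n$.

**Ising model with periodic boundary.** The striped and triangular patterns of Brügge et al. (2021) are locked states. By Theorem 2(b), for $L\ge3$ and any order, there are no traps other than locked pairs. For $J>0$ the all-plus state is unlocked, since (3) fails at the first site. Started there, the chain converges to a distribution within $e^{-cn}$ of $p$ in total variation.

For either boundary condition, $c$ depends only on $J$. If $0<4\tanh J<1$, for instance, then $\gamma\ge1-4\tanh J$ (Levin and Peres, 2017, Theorem 15.1). In this range (5) is a contraction by a constant factor, uniformly in the lattice size and the order.

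**Deciding ergodicity.** For connected Boltzmann machines with integer parameters, deciding non-ergodicity is NP-complete. Membership in NP follows from Corollary 1. For hardness, take positive integers $u_2,\dots,u_{n-1}$ with $n\ge5$. Put $w_{1j}=w_{jn}=u_j$ for $1<j<n$, and set all other parameters to zero. Then (3) says that $y_1=y_n$ and $\sum_ju_jy_j=0$. This is the NP-complete Partition problem (Karp, 1972).

**Sign-consistency cannot be dropped from Theorem 2.** Let $n=4$. Give weight $2$ to $z=(1,1,1,1)$ and $z'=(1,-1,1,-1)$, and weight $1$ to every other state. All pairs of sites interact. The graph $H$ consists of two disjoint cycles of length eight, on the sets $\{\pm f_{\le i}z\}$ and $\{\pm f_{\le i}z'\}$. The chain is reducible, yet no state is locked.

## 5 Conclusions

The limiting behaviour of fixed-order Metropolis updates is determined by the components of one undirected graph. For connected Boltzmann machines other than cycles, these components are the individual locked states and the set of all remaining states. The modification of Brügge et al. is needed at no more than one site, and not at all if some bias in (2) is nonzero.

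Under (A1)–(A3), the chain relaxes on the unlocked states in $O(1/\gamma)$ sweeps. We have not optimized the constant. Since $p(x)\ge(\eta/2)^n$, the resulting worst-case mixing time on $U$ is $O(n/\gamma)$ sweeps. We leave open whether the logarithmic mixing bounds known for Gibbs sweeps (Blanca and Rafid, 2026) extend to the standard Metropolis operator from suitable starting states.
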